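\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\hTh}{\hat{\bm{\Theta}}}
\newcommand{\Ga}{\bm{\Gamma}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A Short Proof and a Sharp Correction of the Regret Bound for QC-ODKLA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the regret of QC-ODKLA, the quantized and censored
linearized ADMM of Xu, Wang, Chen, and Tian for online decentralized kernel
learning. Under their assumptions and with their parameters, we prove that the
regret over $T$ rounds is $\cO(\sqrt T+\Delta T)$, where $\Delta$ is the
quantization interval. The proof consists of one sum-of-squares identity and
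the Cauchy--Schwarz inequality. It gives their $\cO(\sqrt T)$ bound whenever
$\Delta=\cO(1/\sqrt T)$. Their theorem asserts this bound for fixed $\Delta$ as
well. We show that this part is false as a worst-case guarantee: two agents with
square losses can satisfy all the assumptions and incur regret $\Delta T/20$.
A second short argument removes the bounded-iterate assumption for step sizes
of order $1/\sqrt T$.
\end{abstract}

\begin{IEEEkeywords}
Online kernel learning, decentralized ADMM, regret, censoring, quantization,
passivity.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

In decentralized online learning, networked agents fit a common model to their
own data streams while exchanging messages with their neighbors. For convex
costs, regret $\cO(\sqrt T)$ is attained by online gradient
descent~\cite{zinkevich}, by the online alternating direction method of
multipliers (ADMM)~\cite{wang}, and by its decentralized version~\cite{xuling}.
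Random features~\cite{rahimi} carry these methods over to kernel
models~\cite{hong}.

The cost of a round can be lowered by linearizing the ADMM
subproblem~\cite{dlm}, by censoring small updates~\cite{cola}, and by quantizing
the others~\cite{dqc}. Inexact messages usually leave a trace in the guarantee.
Regret bounds for event-triggered or quantized methods depend on the
thresholds or resolutions used~\cite{cao,zhang}. In static problems,
deterministically quantized ADMM may cycle~\cite{zhu}, and its accuracy is
limited by the resolution~\cite{zhu,han}.

Xu, Wang, Chen, and Tian~\cite{qc} combine all three devices in QC-ODKLA. Their
main theorem asserts regret $\cO(\sqrt T)$ with no condition on the resolution.
Its proof, the only one we know of, passes to edge multipliers and then balances
six free constants arising from Young's inequality.

We instead pair the primal update with the \emph{broadcast} state. The dual
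variable is the Laplacian of the running sum of the broadcast states, so its
total contribution is a sum of squares and can be dropped. This is a
discrete-time form of the passivity of an integrator, a classical fact that
Hatanaka \emph{et al.}~\cite{hatanaka} use for continuous-time distributed
optimization. The results are as follows.
\begin{itemize}
\item In a few lines, we bound the regret by $\cO(\sqrt T+\Delta T)$ under the
hypotheses of~\cite{qc} (Theorem~\ref{thm:main}). This is the bound
of~\cite{qc} when $\Delta=\cO(1/\sqrt T)$, for all censoring parameters.
\item We do not prove the bound of~\cite{qc} for fixed $\Delta$, because it is
false. The term $\Delta T$ is attained (Theorem~\ref{thm:lower}).
\item With step sizes of order $1/\sqrt T$, the same identity gives a bound
that does not assume bounded iterates (Theorem~\ref{thm:free}).
\end{itemize}

Sections~\ref{sec:prelim}--\ref{sec:alg} recall the model, the problem, and the
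algorithm. Section~\ref{sec:regret} gives the upper bounds,
Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:con}
concludes. The theorems are proved in the appendices, without using any cited
result.

\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the
Euclidean or Frobenius inner product and norm, and
$\|\bm X\|_{\bm P}^2=\langle\bm X,\bm P\bm X\rangle$ for $\bm P\succeq0$. The
constants in $\cO(\cdot)$ and $\asymp$ may depend on the network and on
$L,\alpha,\beta,C_\cL,C_\theta$ below, but not on $T$ or $\Delta$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Network and communication models}
The $N$ agents work in synchronous rounds on a connected undirected graph with
adjacency matrix $\bm W$, degree matrix $\bm D$, and largest degree $d_{\max}$.
The Laplacian $\bm K=\bm D-\bm W$ and the matrix $\bm D+\bm W$ are positive
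semidefinite, since their quadratic forms are the sums of $(x_i\mp x_j)^2$ over
the edges. If all rows of $\bm X$ are equal, then $\bm K\bm X=\bm0$.

\subsection{Random feature mapping}
The agents share frequencies $\bm\omega_1,\dots,\bm\omega_L$ sampled from the
spectral density of the kernel. The feature vector
$\bm\phi(\mathbf x)\in\mathbb R^{2L}$ lists the pairs
$L^{-1/2}(\cos\bm\omega_l^\top\mathbf x,\sin\bm\omega_l^\top\mathbf x)$.

\section{Problem Statement}
\label{sec:problem}

In round $t$, agent $i$ holds an estimate $\bt_{i,t}\in\mathbb R^{2L}$ and
receives a sample $(\mathbf x_{i,t},y_{i,t})$. With a loss $\ell$, this defines
the cost
\begin{equation}
\label{eq:cost}
\cL_{i,t}(\bt)=\ell\big(\bt^\top\bm\phi(\mathbf x_{i,t}),y_{i,t}\big)
+\tfrac{\lambda}{N}\|\bt\|^2 .
\end{equation}
The regret is
\begin{equation}
\label{eq:regret}
\cR(T)=\sum_{t=1}^T\sum_{i=1}^N
\big(\cL_{i,t}(\bt_{i,t})-\cL_{i,t}(\bt^\star)\big).
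\end{equation}
Here $\bt^\star$ minimizes the sum of all $NT$ losses plus $\lambda'\|\bt\|^2$.
The regularizer may be counted once ($\lambda'=\lambda$) or in every round
($\lambda'=T\lambda$), and our results hold either way. As in the analysis
of~\cite{qc}, bounds are for every realization of the features and the data.

\section{Algorithm Description}
\label{sec:alg}

Each agent keeps its estimate, a broadcast state $\hat\bt_{i,t}$ known to its
neighbors, and a dual variable. These form the rows of $\Th_t$, $\hTh_t$, and
$\Ga_t$. The rows of $\bm G_t$ are the gradients $\nabla\cL_{i,t}(\bt_{i,t})$,
and every row of $\Th^\star$ is $\bt^\star$. For a proximal weight $\eta>0$ and
a penalty $\rho>0$, put
\[
\bm M=\eta\bm I+2\rho\bm D,\qquad \mu=\eta+2\rho d_{\max}.
\]
The updates of QC-ODKLA~\cite{qc} are
\begin{align}
\bm M(\Th_t-\Th_{t+1})&=\bm G_t+\rho\bm K\hTh_t+\Ga_t,\label{eq:primal}\\
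\Ga_{t+1}&=\Ga_t+\rho\bm K\hTh_{t+1}.\label{eq:dual}
\end{align}
Between these two steps, agent $i$ forms
$\bm h_{i,t}=\bt_{i,t+1}-\hat\bt_{i,t}$ and sets
\begin{equation}
\label{eq:comm}
\hat\bt_{i,t+1}=
\begin{cases}
\hat\bt_{i,t}+Q(\bm h_{i,t}),&\|\bm h_{i,t}\|\ge\alpha\beta^t,\\
\hat\bt_{i,t},&\text{otherwise},
\end{cases}
\end{equation}
where $\alpha>0$ and $0<\beta<1$. The quantizer $Q$ splits a range $[u,v)$ into
$2^b$ half-open cells of length $\Delta$ and sends each coordinate to the
midpoint of its cell. As in~\cite{qc}, its inputs are taken to lie in that
range. Initially $\Th_1=\Ga_1=\bm0$ and $\hat\bt_{i,1}=Q(\bm0)$.

The upper bounds also allow $\alpha=0$ (no censoring) and $\Delta=0$ ($Q$ is
the identity). Taking both gives the algorithm ODKLA of~\cite{qc}.

\section{Regret Analysis}
\label{sec:regret}

We use the two assumptions of~\cite{qc}.

\begin{assumption}
\label{ass:grad}
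Each $\cL_{i,t}$ is convex and differentiable, and
$\|\nabla\cL_{i,t}\|\le C_\cL$.
\end{assumption}

\begin{assumption}
\label{ass:bound}
The vector $\bt^\star$ and all estimates $\bt_{i,t}$, $t\le T+1$, have norm at
most $C_\theta$.
\end{assumption}

Because of the regularizer in~\eqref{eq:cost}, the gradient bound has to be read
on a bounded set, such as the ball of radius $C_\theta$. We need it only at the
estimates.

The theorem of~\cite[Sec.~V]{qc} asserts that these assumptions imply
\begin{equation}
\label{eq:claim}
\cR(T)\le\big(\sqrt NC_\theta+\sigma^{-2}C_\cL+\sigma^2\zeta\big)\,\cO(\sqrt T)
\end{equation}
when $\eta=\rho\asymp1/\sqrt T$, a condition written there as $1/\cO(\sqrt T)$.
Here $\sigma^2$ is the largest eigenvalue of $2\bm K$, and
$\zeta=\max\{\sqrt N\alpha\beta,\sqrt{2NL}\,\Delta/2\}$. For bounded $\Delta$
the prefactor lies between two positive constants, so~\eqref{eq:claim} says that
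$\cR(T)=\cO(\sqrt T)$.

Let $\bm E_t=\Th_t-\hTh_t$ and
$\epsilon_t=\alpha\beta^{t-1}+\sqrt{L/2}\,\Delta$.

\begin{lemma}
\label{lem}
We have $\|\bm E_t\|\le\sqrt N\epsilon_t$ for every $t$, and for every $n$,
\begin{equation}
\label{eq:passive}
\sum_{t=1}^n\langle\Ga_t,\hTh_t-\Th^\star\rangle\ge0 .
\end{equation}
\end{lemma}

\textit{Proof.} A row of $\bm E_t$ is either a censored difference, of norm
below $\alpha\beta^{t-1}$, or a vector of $2L$ rounding errors of size at most
$\Delta/2$. This gives the first claim. Since $\bm K\hTh_1=\bm0$, the
update~\eqref{eq:dual} gives $\Ga_t=\rho\bm K\sum_{s\le t}\hTh_s$. Since also
$\bm K\Th^\star=\bm0$, the sum in~\eqref{eq:passive} is $\rho$ times
\[
\sum_{s\le t\le n}\!\langle\bm K\hTh_s,\hTh_t\rangle
=\frac12\Big\|\sum_{t\le n}\hTh_t\Big\|_{\bm K}^2
+\frac12\sum_{t\le n}\|\hTh_t\|_{\bm K}^2 ,
\]
which is nonnegative. \hfill$\blacksquare$

\begin{theorem}
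\label{thm:main}
Under Assumptions~\ref{ass:grad} and~\ref{ass:bound}, for all $\eta,\rho>0$,
\begin{equation}
\label{eq:main}
\begin{split}
\cR(T)\le{}&4N\mu C_\theta^2\,T\\
&+N(C_\cL+2\mu C_\theta)\Big(\frac{\alpha}{1-\beta}+\sqrt{L/2}\,\Delta T\Big).
\end{split}
\end{equation}
In particular, $\eta=\rho\asymp1/\sqrt T$ gives
$\cR(T)=\cO(\sqrt T+\Delta T)$, and~\eqref{eq:claim} holds whenever
$\Delta=\cO(1/\sqrt T)$.
\end{theorem}

\textit{Proof.} See Appendix~\ref{app:main}. \hfill$\blacksquare$

For a fixed range $[u,v)$, the condition on $\Delta$ amounts to
$\frac12\log_2T+\cO(1)$ bits per coordinate.

\textbf{Remark 1.} When $\eta=\rho\asymp1/\sqrt T$, the step size
in~\eqref{eq:primal} has order $\sqrt T$, and Assumption~\ref{ass:bound} is very
restrictive. We read~\eqref{eq:claim} in the usual way, as a bound over all
admissible streams of length $T$. One could instead require a single infinite
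stream to satisfy Assumption~\ref{ass:bound}, with one $C_\theta$, for every
horizon. Then~\eqref{eq:claim} holds for every $\Delta$, but only because nothing
moves. Indeed, if $\Th_1=\dots=\Th_t=\bm0$ for every horizon, then the agents
have had equal broadcast states, and~\eqref{eq:primal} gives
$\|\nabla\cL_{i,t}(\bm0)\|\le\mu C_\theta\to0$ as $T\to\infty$. So these
gradients vanish and $\Th_{t+1}=\bm0$. By induction each estimate minimizes its
cost, and $\cR(T)\le0$.

The customary step size has order $1/\sqrt T$, which means
$\eta\asymp\sqrt T$. In that regime the estimates need not be assumed bounded.

\begin{theorem}
\label{thm:free}
Under Assumption~\ref{ass:grad}, for all $\eta,\rho>0$,
\begin{equation}
\label{eq:free}
\cR(T)\le\frac{N\mu}{2}\|\bt^\star\|^2
+\frac{N}{2\eta}\sum_{t=1}^T(C_\cL+\mu\epsilon_t)^2 .
\end{equation}
This is $\cO(\sqrt T)$ if $\|\bt^\star\|\le C_\theta$, $\eta\asymp\sqrt T$,
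$\rho=\cO(\sqrt T)$, and $\Delta=\cO(1/\sqrt T)$.
\end{theorem}

\textit{Proof.} See Appendix~\ref{app:free}. \hfill$\blacksquare$

\section{Counterexamples}
\label{sec:counter}

The condition on $\Delta$ cannot be weakened in either theorem. The next result
covers the parameters of~\cite{qc}. It also covers the two natural alternatives,
$\eta=\rho=\sqrt T$ and $\eta=1/\rho=\sqrt T$.

\begin{theorem}
\label{thm:lower}
Fix $\alpha>0$, $\beta\in(0,1)$, $\lambda\in(0,1]$, and $A\ge1$. Take $N=2$,
$L=1$, the square loss, and a quantizer with $u=-v$ and $b\ge2$. Suppose that
$\Delta\le1/4$, that $\Delta\sqrt T\to\infty$, and that
\[
\frac1{A\sqrt T}\le\rho\le\eta\le A\sqrt T,
\quad\text{with }\eta=\rho\text{ or }\rho\le1 .
\]
Then for every large $T$ there are data such that Assumptions~\ref{ass:grad}
and~\ref{ass:bound} hold with constants depending only on $A$, all quantizer
inputs are in range, and
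\[
\cR(T)\ge\Delta T/20 .
\]
In particular, \eqref{eq:claim} fails for every fixed $\Delta\in(0,1/4]$.
\end{theorem}

\textit{Proof.} See Appendix~\ref{app:lower}. \hfill$\blacksquare$

\textbf{Remark 2.} The argument of~\cite{qc} has a gap in its last step. The
coefficient of $\|\bm G_t\|^2$ in its final sum is at least $\eta/(2\mu^2)$,
which has order $\sqrt T$ for the stated parameters. The gradient bound therefore
controls that sum only at order $T^{3/2}$ or worse. Theorem~\ref{thm:lower} shows
that no other argument can close the gap. It concerns individual data sequences,
and we make no claim about the expected regret for i.i.d.\ data.

\textbf{Remark 3.} A fixed quantizer does allow regret $\cO(\sqrt T)$ under
both assumptions if the penalty is much smaller. Take $\eta=\sqrt T$ and
$\rho=T^{-3/2}$. Then $\bm C_t=\rho\bm K\hTh_t+\Ga_t$ has norm $\cO(\rho T)$.
Expanding $\|\Th_{t+1}-\Th^\star\|_{\bm M}^2$ by~\eqref{eq:primal} and summing,
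as in~\cite{zinkevich}, bounds
$\sum_t\langle\bm G_t+\bm C_t,\Th_t-\Th^\star\rangle$ by
\[
\tfrac12\|\Th^\star\|_{\bm M}^2
+\tfrac1{2\eta}\textstyle\sum_t\|\bm G_t+\bm C_t\|^2=\cO(\sqrt T).
\]
Removing $\bm C_t$ from the inner products costs $\cO(\rho T^2)=\cO(\sqrt T)$.
This choice works because~\eqref{eq:regret} does not penalize disagreement
between the agents.

\section{Conclusion}
\label{sec:con}

Measured against the broadcast states, the dual term of QC-ODKLA is a sum of
squares. This reduces the regret analysis to a few lines and gives the bound
$\cO(\sqrt T+\Delta T)$. Censoring with geometrically decaying thresholds adds
only a constant, whereas the quantization term is unavoidable in the worst case.
The expected regret with a fixed quantizer and i.i.d.\ data remains to be
determined.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By convexity, $\cR(T)\le\sum_{t=1}^T\langle\bm G_t,\Th_t-\Th^\star\rangle$. Write
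$\Th_t=\bm E_t+\hTh_t$, and use~\eqref{eq:primal} and $\bm K\Th^\star=\bm0$:
\begin{align*}
&\langle\bm G_t,\Th_t-\Th^\star\rangle\\
&\quad=\langle\bm G_t,\bm E_t\rangle
+\langle\bm M(\Th_t-\Th_{t+1}),\hTh_t-\Th^\star\rangle\\
&\qquad-\rho\|\hTh_t\|_{\bm K}^2-\langle\Ga_t,\hTh_t-\Th^\star\rangle .
\end{align*}
By~\eqref{eq:passive}, the last line has a nonpositive sum over $t$. By
Cauchy--Schwarz, the middle line is at most
\[
NC_\cL\epsilon_t+2N\mu C_\theta(2C_\theta+\epsilon_t).
\]
Summing and using $\sum_t\beta^{t-1}\le1/(1-\beta)$ gives~\eqref{eq:main}.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:free}}
\label{app:free}

We absorb the communication error into a virtual iterate, as in the analysis of
error feedback~\cite{stich}, and then telescope as for online
ADMM~\cite{wang}. Let
$\bm P=\bm M-\rho\bm K=\eta\bm I+\rho(\bm D+\bm W)$, so that
$\eta\bm I\preceq\bm P\preceq\mu\bm I$ and $\rho\bm K\preceq\mu\bm I$. Define
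$\bm Y_t=\bm P^{-1}(\bm M\Th_t-\rho\bm K\hTh_t)$. Then $\bm Y_1=\bm0$ and
\begin{equation}
\label{eq:virtual}
\bm P(\bm Y_t-\Th_t)=\rho\bm K\bm E_t,\quad
\bm P(\bm Y_t-\hTh_t)=\bm M\bm E_t .
\end{equation}
The updates~\eqref{eq:primal} and~\eqref{eq:dual} give
$\bm P(\bm Y_t-\bm Y_{t+1})=\bm G_t+\Ga_{t+1}$. With
$V_t=\frac12\|\bm Y_t-\Th^\star\|_{\bm P}^2$, expanding the squares shows that
\begin{align*}
&\langle\bm G_t+\Ga_{t+1},\hTh_{t+1}-\Th^\star\rangle=V_t-V_{t+1}\\
&\qquad+\tfrac12\|\bm Y_{t+1}-\hTh_{t+1}\|_{\bm P}^2
-\tfrac12\|\bm Y_t-\hTh_{t+1}\|_{\bm P}^2 .
\end{align*}
By~\eqref{eq:virtual}, the first term on the second line is at most
$N\mu^2\epsilon_t^2/(2\eta)$. Young's inequality and~\eqref{eq:virtual} give
\begin{align*}
\langle\bm G_t,\bm Y_t-\hTh_{t+1}\rangle
&\le\tfrac{N}{2\eta}C_\cL^2+\tfrac12\|\bm Y_t-\hTh_{t+1}\|_{\bm P}^2,\\
\langle\bm G_t,\Th_t-\bm Y_t\rangle&\le\tfrac N\eta\,C_\cL\,\mu\epsilon_t .
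\end{align*}
Adding the three relations yields
\begin{align*}
&\langle\bm G_t,\Th_t-\Th^\star\rangle
+\langle\Ga_{t+1},\hTh_{t+1}-\Th^\star\rangle\\
&\qquad\le V_t-V_{t+1}+\tfrac N{2\eta}(C_\cL+\mu\epsilon_t)^2 .
\end{align*}
Sum over $t$ and drop the dual terms by~\eqref{eq:passive} with $n=T+1$, noting
that $\Ga_1=\bm0$. Convexity and $V_1\le N\mu\|\bt^\star\|^2/2$ now
give~\eqref{eq:free}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\textbf{Reduction to scalars.} Given $\bm\omega_1\ne\bm0$, choose all inputs
with $\bm\omega_1^\top\mathbf x=\pi/4$. Then $\bm\phi=\bm1/\sqrt2$, where
$\bm1=(1,1)^\top$. The estimates, broadcast states, dual variables, and gradients
are multiples of $\bm1$, with coefficients $s_{i,t}$, $\hat s_{i,t}$,
$\gamma_{i,t}$, and
\[
g_{i,t}=(2+\lambda)s_{i,t}-\sqrt2\,y_{i,t}.
\]
For $\{i,j\}=\{1,2\}$ the updates read
\begin{equation}
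\label{eq:scalar}
\begin{split}
g_{i,t}&=\mu(s_{i,t}-s_{i,t+1})-\rho(\hat s_{i,t}-\hat s_{j,t})-\gamma_{i,t},\\
\gamma_{i,t+1}&=\gamma_{i,t}+\rho(\hat s_{i,t+1}-\hat s_{j,t+1}),
\end{split}
\end{equation}
and $Q(h)=\Delta(\lfloor h/\Delta\rfloor+\frac12)$ on a range containing
$[-2\Delta,2\Delta)$. By choosing the labels we can prescribe the gradients, or
equivalently the trajectory $s_{i,t}$ for $t\ge2$. We will arrange that
\begin{equation}
\label{eq:goal}
|s_{i,t}|\le\Delta,\qquad|g_{i,t}|\le A+5,\qquad s_{i,T+1}=0 .
\end{equation}

Assume~\eqref{eq:goal}, and let all sums run over $i$ and $t\le T$. Since
$\gamma_{1,t}=-\gamma_{2,t}$, summing~\eqref{eq:scalar} gives $\sum g_{i,t}=0$.
Solving the least-squares problem for $\bt^\star$ then gives
$\bt^\star=c\bar s\bm1$, where $\bar s$ is the mean of the $s_{i,t}$ and
$c=(2+\lambda)/(2+\lambda'/T)\in[1,\frac32]$. So Assumption~\ref{ass:bound} holds
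with $C_\theta=1$. The Hessians have norm at most $3$, so
Assumption~\ref{ass:grad} holds on the unit ball with $C_\cL=\sqrt2(A+5)+6$.
Finally, $0\le c\le2$ implies $\sum(s_{i,t}-c\bar s)^2\le\sum s_{i,t}^2$, and
hence
\begin{equation}
\label{eq:low}
\begin{split}
\cR(T)&=\textstyle\sum\big[2g_{i,t}(s_{i,t}-c\bar s)
-(2+\lambda)(s_{i,t}-c\bar s)^2\big]\\
&\ge\textstyle\sum\big[2g_{i,t}s_{i,t}-3s_{i,t}^2\big].
\end{split}
\end{equation}
If a gradient bound on all of $\mathbb R^2$ is wanted, the linear costs
$g_{i,t}\bm1^\top\bt$ produce the same run. Their regret against any fixed
vector is $2\sum g_{i,t}s_{i,t}$, so the lower bound holds for them too.

\textbf{Waiting for the threshold to decay.} Each case below uses a number
$\delta\le\Delta/4$ with $1/\delta=\cO(T)$. Let $t_0\ge2$ be the least integer
with $\alpha\beta^{t_0-1}\le\delta$, so that $t_0=\cO(\log T)$. Use zero
gradients in the rounds $t<t_0$. The two agents then behave identically, and
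their estimates and dual variables stay at $0$. Their broadcast states start at
$Q(0)=\Delta/2$ and become $0$ at the first transmission, which occurs by round
$t_0-1$. They stay at $0$ because a zero difference is censored. Thus all states
vanish at time $t_0$, and from then on every difference with $|h|\ge\delta$ is
transmitted. Write $n=t-t_0$.

\textbf{Case 1: $\rho\Delta\le2$.} This case includes the parameters
of~\cite{qc}. We first build up a dual variable of constant size. We then hold
the agents apart by an amount that their messages do not reveal. Put
\[
k=\lceil\sqrt T\rceil,\qquad\delta=\frac{\Delta}{4k},\qquad
m=\Big\lceil\frac1{\rho\Delta}\Big\rceil .
\]
Then $\gamma:=m\rho\Delta\in[1,3]$ and $m\le1+A\sqrt T/\Delta=o(T)$. For
$t_0<t\le T$, prescribe $s_{2,t}=\delta$ and
\[
s_{1,t}=
\begin{cases}
-\delta,&n\le2m,\\
\delta\min\{n-2m,\;k,\;T+1-t\},&n>2m,
\end{cases}
\]
and set $s_{i,T+1}=0$.

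For $t_0<t\le T$ we have $\delta\le|s_{i,t}|\le\Delta/4$. So a broadcast state
equal to $0$ moves to $\pm\Delta/2$, with the sign of the new estimate. From
$\pm\Delta/2$, the next difference has the opposite sign and size in
$[\Delta/4,3\Delta/4]$, so the state returns to $0$. Therefore
\[
\hat s_{i,t}=
\begin{cases}
\frac\Delta2\operatorname{sign}(s_{i,t}),&n\text{ odd},\\
0,&n\text{ even}.
\end{cases}
\]
It follows that $\gamma_{2,t}$ grows by $\rho\Delta$ at $n=1,3,\dots,2m-1$ and
then stays at $\gamma$. The estimates move by at most $2\delta$ per round,
so~\eqref{eq:scalar} gives $|g_{i,t}|\le2\mu\delta+\rho\Delta+\gamma\le A+5$.
This proves~\eqref{eq:goal}.

In all but $t_0+2m+2k=o(T)$ rounds, the estimates rest at $\Delta/4$ and
$\delta$, the broadcast states agree, and $g_{1,t}=-g_{2,t}=\gamma$. Such a round
contributes
\[
2\gamma\Big(\frac\Delta4-\delta\Big)-3\Big(\frac{\Delta^2}{16}+\delta^2\Big)
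\ge\Big(\frac{29}{64}-o(1)\Big)\Delta
\]
to the lower bound in~\eqref{eq:low}. By~\eqref{eq:goal}, the other rounds
contribute $o(\Delta T)$ in total. Hence $\cR(T)\ge\Delta T/20$ for large $T$.

\textbf{Case 2: $\rho\Delta>2$.} Now $\eta=\rho$, and we drive the algorithm
around a cycle. Put $\delta=1/(3\rho)<\Delta/6$, and let the variables of agent~2
be the negatives of those of agent~1. For agent~1, \eqref{eq:scalar} becomes
\[
s_{t+1}=s_t-\delta g_t-\tfrac13(2\hat s_t+\gamma_t/\rho),\quad
\gamma_{t+1}=\gamma_t+2\rho\hat s_{t+1}.
\]
The gradients $-1,0,0,1$ produce the following orbit of period four, where
$h_t=s_{t+1}-\hat s_t$:
\[
\begin{array}{c|cccc}
n\bmod4&0&1&2&3\\ \hline
s_t&0&\delta&\delta-2\Delta/3&\delta+\Delta/3\\
\hat s_t&0&\Delta/2&-\Delta&\Delta/2\\
\gamma_t/\rho&0&\Delta&-\Delta&0\\
g_t&-1&0&0&1\\
h_t&\delta&\delta-7\Delta/6&\delta+4\Delta/3&-\Delta/2\\
Q(h_t)&\Delta/2&-3\Delta/2&3\Delta/2&-\Delta/2
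\end{array}
\]
Each difference satisfies $\delta\le|h_t|<2\Delta$, so it is transmitted and in
range. None is a multiple of $\Delta$, so $Q(-h_t)=-Q(h_t)$ and agent~2 does
follow the negated orbit. After the last complete period use zero gradients,
which keeps all states at $0$. Then~\eqref{eq:goal} holds.

Each period contributes at least
\[
\frac{4\Delta}3-6\Delta^2\Big(\frac1{36}+\frac49+\frac14\Big)
=\frac{4\Delta}3-\frac{13\Delta^2}3\ge\frac\Delta4
\]
to the lower bound in~\eqref{eq:low}. There are $(1-o(1))T/4$ periods, so again
$\cR(T)\ge\Delta T/20$ for large $T$. \hfill$\blacksquare$

\end{document}
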